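# A SHORT DERIVATION OF THE CORRECTED AMSE BANDWIDTH FOR THE TWO-POINT CORRELATION FUNCTION OF A WEAKLY DEPENDENT POINT PATTERN

Claude

*Autonomous unpublished manuscript*

*Abstract:* Jang and Loh (2017) stated an expansion for the mean squared error of the Landy-Szalay estimator of the two-point correlation function (2PCF) and deduced an optimal bandwidth. The statement is false as printed: its two constants must be changed, and it lacks a condition on dependence. We give a short, self-contained proof of the corrected statement for a stationary isotropic process with an independent Poisson random catalog. We assume smoothness of the 2PCF and of the edge effect, and summability of the factorial cumulant densities. Summability is assumed up to order four when pair counts are scaled by intensities, and at every order when they are scaled by the observed numbers of points. The correlation need not be small. The proof uses one Taylor expansion, one spanning-tree bound, and one elementary inequality. For weak correlation and equal intensities, the corrected bandwidth is asymptotically twice the published one.

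*Key words and phrases:* Bandwidth selection, cumulants, Landy-Szalay estimator, spatial point patterns, two-point correlation function.

## 1. Introduction

Galaxies in a survey and trees in a forest are seldom placed independently of one another. The two-point correlation function (2PCF) records, at each distance, the excess of pairs over the number that independent placement would produce. Astronomers estimate it by counting the pairs whose separation falls in a bin, and comparing the result with counts from a simulated catalog. A narrow bin holds few pairs and a wide one blurs the function, so the width has to be chosen.

Stoyan and Stoyan (1994) gave a rule of thumb for this choice, Guan (2007) used cross-validation, and Loh and Jang (2010) used the bootstrap. Jang and Loh (2017) obtained a closed form by minimizing the asymptotic mean squared error (AMSE). Their argument expands the expected pair counts separately and inverts a series. It treats the random denominator in a supplement, and takes the variance from an approximate calculation of Landy and Szalay (1993).

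Our aim is a simpler proof that includes the variance and the denominator. The theorem cannot be proved as printed, since its formula fails even for the Poisson process. We prove an expansion of the same form, with the same remainder and the correct constants. We drop the assumption of small correlation and relax the conditions on smoothness and on the bandwidth. We add a weak dependence condition, and show by example that some such condition is needed.

The idea is to center the estimator at the bin average of the 2PCF. The error is then a single sum over pairs, with mean zero, divided by a pair count. Because the bin is thin, every such sum has the cumulants it would have if the pairs formed a Poisson process, up to a small error. This one fact gives the variance and also controls the denominator.

Section 1.1 sets up the notation, and Section 1.2 recalls the published statement and related work. Section 2 contains the proof, which ends in Theorem 1. Section 3 gives examples and counterexamples, and Section 4 concludes.

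### 1.1. Correlation functions and pair counts

Consider a simple, stationary, isotropic point process in $\mathbb R^d$ with intensity $\lambda>0$. Its product densities $\rho_j$ are defined by requiring that the sum of any $F\ge0$ over ordered $j$-tuples of distinct points have mean $\int F\rho_j$. Its factorial cumulant densities $\gamma_j$, and the cumulants of a random variable $S$, are defined recursively by

$$
\rho_j(x_1,\dots,x_j)=\sum_{\pi}\prod_{I\in\pi}\gamma_{|I|}(x_i:i\in I),
\qquad
\mathsf E(S^j)=\sum_{\pi}\prod_{I\in\pi}\operatorname{cum}_{|I|}(S), \tag{1.1}
$$

where $\pi$ runs over the partitions of $\{1,\dots,j\}$. The pair correlation function $g$ is given by $\rho_2(x,y)=\lambda^2g(|x-y|)$, and the 2PCF is $\xi=g-1$.

Let $D$ be the set of points of the process in a bounded window $W$ of volume $|W|$. The random catalog $R$ is an independent Poisson process on $W$ with intensity $\lambda/a$, where $a>0$ is fixed. These sets have $N_D$ and $N_R$ points.

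Fix $r_0>0$. For a bandwidth $0<h<r_0$, say that a pair $x,y$ is *in the bin* if $\bigl||x-y|-r_0\bigr|\le h$. Let $DD$, $DR$, and $RR$ count the ordered pairs in the bin from $D\times D$, $D\times R$, and $R\times R$. The Landy-Szalay estimator has two forms,

$$
\tilde\xi=\frac{DD-2a\,DR+a^2RR}{a^2RR},
\qquad
\hat\xi_{LS}=\frac{DD^*-2DR^*+RR^*}{RR^*},
$$

where

$$
DD^*=\frac{DD}{N_D(N_D-1)},\qquad DR^*=\frac{DR}{N_DN_R},\qquad RR^*=\frac{RR}{N_R(N_R-1)}.
$$

A fraction with zero denominator is taken to be zero throughout.

Jang and Loh (2017) state their result for $\hat\xi_{LS}$ and calculate with $\tilde\xi$ at $a=1$. We treat both forms. Their $DD^*$ and $RR^*$ carry a factor 2 that belongs with unordered pairs, and we have removed it.

Let $C_x(r)$ be the surface measure of $\{y\in W:|y-x|=r\}$, and put $w(r)=\int_WC_x(r)\,\mathrm dx$. In polar coordinates,

$$
\int_W\int_WF(|x-y|)\,\mathrm dy\,\mathrm dx=\int_0^\infty F(r)w(r)\,\mathrm dr. \tag{1.2}
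$$

Following Jang and Loh (2017), we write

$$
|W_0|=w(r_0),\qquad |W_0'|=w'(r_0),\qquad A_0=2\frac{|W_0'|}{|W_0|}g'(r_0)+g''(r_0).
$$

The bars in $|W_0'|$ are part of the symbol and do not denote an absolute value.

### 1.2. Bandwidth selection by AMSE

Theorem 1 of Jang and Loh (2017) asserts that, under smoothness conditions and with $a=1$, $\xi=o(1)$, $h\to0$, and $h^2|W_0|\to\infty$,

$$
\mathrm{MSE}(r_0)=\frac{h^4A_0^2}{9}+\frac{g(r_0)^2}{2h\lambda^2|W_0|}+o\Big(h^4+\frac1{h|W_0|}\Big),
\qquad
h_{opt}=\Big[\frac{9g(r_0)^2}{8\lambda^2|W_0|A_0^2}\Big]^{1/5}. \tag{1.3}
$$

The variance term comes from Landy and Szalay (1993), whose calculation takes the random catalog to be infinite and neglects $\gamma_3$, $\gamma_4$, and correlations between distant pairs. Keihänen et al. (2019) spell out these approximations and allow a finite catalog. They compute six covariances among the pair counts and truncate the expansion of the ratio at second order. The variance constant proved below agrees with the Poisson terms in their equation (18).

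Rigorous limit theorems are available for kernel estimators that use no random catalog; see Heinrich and Klein (2014) and Biscio and Lavancier (2016). They rest on Brillinger mixing, of which our dependence condition is a stronger variant. We know of no earlier complete proof of an MSE expansion with the denominator $RR$.

The tools we use are classical. The expression of cumulants through connected diagrams goes back to Leonov and Shiryaev (1959) and, for point processes, Jolivet (1981). Bounding a diagram by a spanning tree is standard; see Heerten, Hirsch and Otto (2023) for a recent use. Our treatment of the denominator is a version of the delta method for moments (Cramér (1946)). The bin average is a familiar target in astronomy (e.g., Farahi (2026)). The facts needed from these sources are derived in Section 2.

## 2. AMSE for the Landy-Szalay Estimator

Let $W=W_n$ and $h=h_n$ be nonrandom, with

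$$
h\to0\quad\text{and}\quad h|W_0|\to\infty. \tag{2.1}
$$

We impose the following conditions, in which remainders refer to the joint limit $n\to\infty$, $t\to0$.

**(C1)** $g(r_0+t)=g(r_0)+g'(r_0)t+g''(r_0)t^2/2+o(t^2)$.

**(C2)** $w(r_0+t)=|W_0|+|W_0'|t+o(|W_0|t)$, and $|W_0'|=O(|W_0|)$.

**(C3)** For $j=2,3,4$, the density $\gamma_j$ exists and
$$
\sum_Q\ \sup_{(x_2,\dots,x_j)\in Q}|\gamma_j(0,x_2,\dots,x_j)|<\infty,
$$
where $Q$ runs over the unit lattice cubes of $(\mathbb R^d)^{j-1}$.

The process may change with $n$, provided that $\lambda$ is fixed, the coefficients in (C1) and the sums in (C3) stay bounded, and the remainder in (C1) is uniform. Thus $\xi=o(1)$ is allowed but not required.

Jang and Loh (2017) ask for three derivatives of $g$ and $C_x$, and for $w$, $w'$, and $w''$ to be of the same order. When these conditions are read uniformly near $r_0$, as their expansions require, they imply (C1) and (C2). Condition (C3) is our addition. In the case $\gamma_3=\gamma_4=0$ that underlies their variance formula, it only asks that $|\xi|$ have summable local suprema.

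The next four steps prove Theorem 1. We write $\|X\|_p=(\mathsf E|X|^p)^{1/p}$.

**The bias.** Put

$$
m=\lambda^2\int_{r_0-h}^{r_0+h}w(r)\,\mathrm dr,
\qquad
\bar\xi=\frac{\lambda^2}{m}\int_{r_0-h}^{r_0+h}\xi(r)w(r)\,\mathrm dr .
$$

By (C2), $m\sim2h\lambda^2|W_0|\to\infty$. By (1.2), we have exactly

$$
\mathsf E(DD)=m(1+\bar\xi),\qquad \mathsf E(a\,DR)=\mathsf E(a^2RR)=m. \tag{2.2}
$$

Conditions (C1) and (C2) give

$$
\{\xi(r_0+t)-\xi(r_0)\}\,w(r_0+t)=|W_0|\{g'(r_0)t+A_0t^2/2+o(t^2)\}.
$$

On integrating over $|t|\le h$ the linear term vanishes, and so

$$
\bar\xi-\xi(r_0)=\frac{h^2A_0}{6}+o(h^2). \tag{2.3}
$$

**Sums over pairs.** Let $S=c_1DD+c_2DR+c_3RR$, with bounded nonrandom coefficients. Then $S=\sum_{\{x,y\}}f(x,y)$, a sum over unordered pairs in $D\cup R$. Here $f$ vanishes off the bin, and on the bin it equals $2c_1$, $c_2$, or $2c_3$ according to the type of the pair. We claim that, for each fixed $k$,

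$$
\operatorname{cum}_k(S)=\mathsf E\sum_{\{x,y\}}f(x,y)^k+O(hm), \tag{2.4}
$$

provided (C3) holds up to the largest number of data points in a nonzero term of $S^k$. That number is at most $2k$ in general, at most $k$ if $c_1=0$, and zero if $c_1=c_2=0$.

To prove this, write $S$ as the sum of $f/2$ over ordered pairs and expand $S^k$. Group the terms according to which of the $2k$ points coincide and which belong to $D$. Each group is described by a graph with $k$ labeled, oriented, possibly parallel edges, whose vertices are the distinct points, each marked $D$ or $R$. Take expectations and expand the product density of the $D$-vertices by (1.1), which partitions these vertices into blocks.

Call a marked graph with such a partition a *diagram*. Its contribution is an integral over the positions of its vertices in $W$. The integrand has a factor $f/2$ for each edge, $\gamma_{|I|}$ for each block $I$, and $\lambda/a$ for each $R$-vertex.

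Regard two vertices as joined if they share an edge or a block. The integral factors over the connected components, and these partition the $k$ edge labels. Hence $\mathsf E(S^k)=\sum_\pi\prod_{I\in\pi}\Gamma_{|I|}$, where $\Gamma_l$ is the total contribution of the connected diagrams with $l$ edges. The same holds for the lower moments, so (1.1) gives $\operatorname{cum}_k(S)=\Gamma_k$.

The diagrams with two vertices arise when all $k$ pairs are the same, and they sum to the main term of (2.4). Consider any of the finitely many other connected diagrams. Bound $|f|$ by a constant times the indicator of the bin. For each block of size $j\ge2$, use (C3) in the form

$$
|\gamma_j(x_1,\dots,x_j)|\le\sum_{Q=Q_2\times\dots\times Q_j}s_Q\prod_{i=2}^j1\{x_i-x_1\in Q_i\},
\qquad \sum_Qs_Q=O(1).
$$

It then suffices to bound, uniformly in the cubes, the volume of a set of configurations with one constraint along each link of a connected graph. Each constraint says either that a pair is in the bin or that a difference lies in a given unit cube.

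There are at least three vertices, so two of the bin links are not parallel. Extend these two links to a spanning tree and discard the constraints outside it. Integrate out leaves, one at a time, until only the first of the two links remains. Each cube link removed gives a factor at most 1. Each bin link removed gives a factor $O(h)$, and at least one is removed. The remaining link gives $m/\lambda^2$, by (1.2). The volume is therefore $O(hm)$, which proves (2.4).

By (2.2), the cumulants in (2.4) are $O(m)$. For even $k$, the $k$th central moment is a sum of products of at most $k/2$ cumulants. Under the same proviso on (C3), it follows that

$$
\|S-\mathsf ES\|_k=O(m^{1/2}). \tag{2.5}
$$

**The random denominator.** If $X$ is an integer, $\nu\ge1$, and $\delta=|X/\nu-1|$, then

$$
|\nu/X-1|\le2\delta+16\nu\delta^3 .
$$

Indeed, the left side is at most $2\delta$ when $\delta\le1/2$, and it never exceeds $2\nu$. For integer-valued random variables $X$ and $\nu\to\infty$, this gives

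$$
\|X-\nu\|_p=O(\nu^{1/2})\ \text{ for all }p
\quad\Longrightarrow\quad
\|\nu/X-1\|_p=O(\nu^{-1/2})\ \text{ for all }p. \tag{2.6}
$$

By (2.5), this applies to $X=RR$ with $\nu=m/a^2$. Thus $T=m/(a^2RR)$ satisfies $\|T-1\|_p=O(m^{-1/2})$ for all $p$. In particular, $\mathsf P(RR=0)\le\mathsf E(T-1)^4=O(m^{-2})$.

Now take

$$
U=DD-2a\,DR+(1-\bar\xi)a^2RR .
$$

By (2.2), $\mathsf EU=0$. By (2.4) with $k=2$, and then (2.3),

$$
\mathsf E(U^2)=2m\{1+\bar\xi+2a+a^2(1-\bar\xi)^2\}+O(hm)=2mB_0+O(hm), \tag{2.7}
$$

where

$$
B_0=g(r_0)+2a+a^2\{1-\xi(r_0)\}^2 .
$$

The definition of $\tilde\xi$ gives the identity

$$
\tilde\xi-\bar\xi-\frac Um=\frac{U(T-1)}{m}-\bar\xi\,1\{RR=0\}.
$$

Split $U$ into $U_1=DD-\mathsf E(DD)$ and $U_2=U-U_1$. The first part is independent of $T$. The second is a centered pair sum with $c_1=0$, so (2.5) applies to it with $k=4$. Hence

$$
\|U(T-1)\|_2\le\|U_1\|_2\|T-1\|_2+\|U_2\|_4\|T-1\|_4=O(1),
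$$

and therefore

$$
\|\tilde\xi-\bar\xi-U/m\|_2=O(m^{-1}). \tag{2.8}
$$

**Scaling by the observed counts.** This step is needed only for $\hat\xi_{LS}$, and here we assume (C3) for every $j\ge2$. From the definitions,

$$
\hat\xi_{LS}-\tilde\xi=\frac Tm\{(\theta_1-1)DD-2a(\theta_2-1)DR\},
$$

where

$$
\theta_1=\frac{a^2N_R(N_R-1)}{N_D(N_D-1)},\qquad \theta_2=\frac{a(N_R-1)}{N_D}.
$$

We have $m=O(h|W|)$, so $|W|\to\infty$. Each cumulant of $N_D$ is a fixed linear combination of its factorial cumulants $\int_{W^j}\gamma_j=O(|W|)$. As for (2.5), it follows that $\|N_D-\lambda|W|\|_p=O(|W|^{1/2})$, and likewise for $aN_R$. Apply (2.6) to $N_D$ and $N_D-1$ with $\nu=\lambda|W|$. Hölder's inequality then gives $\|\theta_i-1\|_p=O(|W|^{-1/2})$ for all $p$. Since $T$, $DD/m$, and $DR/m$ are bounded in every $L_p$,

$$
\|\hat\xi_{LS}-\tilde\xi\|_2=O(|W|^{-1/2})=o(m^{-1/2}). \tag{2.9}
$$

By (2.8) and (2.9), the error of either estimator is $\{\bar\xi-\xi(r_0)\}+U/m$, plus a term of $L_2$ norm $o(m^{-1/2})$. Since $\mathsf EU=0$, the Cauchy-Schwarz inequality shows that the mean squared error is

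$$
\{\bar\xi-\xi(r_0)\}^2+\frac{\mathsf E(U^2)}{m^2}+o(h^4+m^{-1}).
$$

Inserting (2.3), (2.7), and $m\sim2h\lambda^2|W_0|$ gives the expansion below.

**Theorem 1.** *In the setting of Section 1.1, assume (2.1) and (C1)–(C3). Then the mean squared error of $\tilde\xi$ as an estimator of $\xi(r_0)$ is*

$$
\mathrm{MSE}(r_0)=\frac{h^4A_0^2}{36}+\frac{B_0}{h\lambda^2|W_0|}+o\Big(h^4+\frac1{h|W_0|}\Big), \tag{2.10}
$$

*where $B_0=g(r_0)+2a+a^2\{1-\xi(r_0)\}^2$. If (C3) holds for every $j\ge2$, the same is true of $\hat\xi_{LS}$. When $A_0\neq0$, the sum of the two leading terms is minimized by*

$$
h_{opt}(r_0)=\Big[\frac{9B_0}{\lambda^2|W_0|A_0^2}\Big]^{1/5}. \tag{2.11}
$$

*If $A_0$ is bounded away from zero, $h_{opt}$ also minimizes the MSE, up to a factor $1+o(1)$, among bandwidth sequences satisfying (2.1).*

Formula (2.11) follows by differentiation. For the last assertion, $|A_0|$ and $B_0\ge2a$ are bounded above and away from zero. Hence $h_{opt}$ satisfies (2.1), and along every sequence satisfying (2.1) the remainder in (2.10) is negligible relative to the leading terms. This completes the proof. ∎

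## 3. Examples

### 3.1. Windows and models

If $W$ is a ball of radius $L\to\infty$, then $w(r)$ is a constant multiple of $r^{d-1}L^d\psi(r/L)$. Here $\psi(s)$ is the volume common to two unit balls with centers $s$ apart, which is smooth and positive on $[0,1]$. So (C2) holds, and $|W_0'|/|W_0|\to(d-1)/r_0$.

Condition (C3) holds at every order if each $\gamma_j$ is bounded and decays exponentially in the diameter of $\{x_1,\dots,x_j\}$. The standard formulas show this for the following models.

- For the Thomas and Matérn cluster processes, $\gamma_j=\kappa\mu^j\int\prod_iq(x_i-z)\,\mathrm dz$. Here $\kappa$ is the parent intensity, $\mu$ is the mean of the Poisson number of offspring, and the displacement density $q$ is Gaussian or uniform on a ball.
- For a log-Gaussian Cox process with exponential covariance, $\gamma_j=\lambda^j\sum_G\prod_{\{i,l\}\in G}\xi(|x_i-x_l|)$. The sum is over connected graphs on $\{1,\dots,j\}$, and $\xi$ decays exponentially.
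- For a determinantal process with Gaussian kernel $K$, $\gamma_j=(-1)^{j-1}\sum_\tau\prod_iK(x_i,x_{\tau(i)})$, summed over the $j$-cycles $\tau$.

For instance, the planar Thomas process with displacement standard deviation $\sigma$ has $\xi(r)=e^{-r^2/4\sigma^2}/(4\pi\kappa\sigma^2)$. In growing discs, and for $r_0^2\ne6\sigma^2$, (2.11) becomes

$$
h_{opt}(r_0)\sim\Big[\frac{144\,\sigma^8B_0}{\lambda^2|W_0|\,\xi(r_0)^2(r_0^2-6\sigma^2)^2}\Big]^{1/5}.
$$

### 3.2. Comparison with the published formula

Let $D$ be Poisson and $a=1$, with any windows satisfying (C2). Then $\xi\equiv0$, $A_0=0$, and $B_0=4$. Theorem 1 gives $\mathrm{MSE}\sim4/(h\lambda^2|W_0|)$, which is eight times the value in (1.3). A factor 2 arises because $RR$ counts each pair twice. A further factor 4 is due to the noise of a random catalog that has the same intensity as the data.

The bias constants differ because Jang and Loh (2017) take the second moment of the boxcar kernel to be $2/3$, whereas $\int_{-1}^1t^2\,\mathrm dt/2=1/3$.

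In their regime, $a=1$ and $\xi(r_0)\to0$, we have $B_0\to4$. The ratio of (2.11) to their bandwidth then tends to $32^{1/5}=2$. At their bandwidth, the sum of the leading terms of (2.10) is asymptotically $\tfrac15\cdot2^{-4}+\tfrac45\cdot2=129/80$ times its minimum.

### 3.3. The need for a dependence condition

Second-order properties do not determine a point process (Baddeley and Silverman (1984)), and smallness of $\xi$ cannot replace (C3). To see this, take two planar processes of intensity $1/(2\pi)$.

The first is the Thomas process with $\kappa=1/\pi$ and $\mu=\sigma=1/2$, for which $\xi(r)=e^{-r^2}$. The second is the determinantal process with kernel $(2\pi)^{-1}e^{-|x-y|^2/2}$, for which $\xi(r)=-e^{-r^2}$. It exists because this kernel is real, symmetric, continuous, and square integrable as a function of $x-y$, with Fourier transform in $[0,1]$ (see Biscio and Lavancier (2016), Proposition 2.3).

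Choose between the two processes by tossing a fair coin. The mixture is stationary and isotropic, with $\xi\equiv0$. In growing discs, Theorem 1 applies conditionally on the coin, so either estimator converges in mean square to $\pm e^{-r_0^2}$. The MSE for the mixture therefore tends to $e^{-2r_0^2}>0$, whereas (1.3) and (2.10) both tend to zero. Changing the constants alone would not repair the published theorem.

## 4. Conclusion

Once the Landy-Szalay estimator is centered at the bin average of the 2PCF, its bias takes a single expansion. Its variance and its random denominator are both handled by the cumulant estimate (2.4). Under (C1)–(C3), this confirms the $|W_0|^{-1/5}$ rate and the role of $A_0$ found by Jang and Loh (2017), and corrects their constants. The result does not cover bandwidths estimated from the data, or models that violate (C3), such as a power law for $\xi$ at all distances.
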